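# Screening for a minimal class of well-conditioned models: how many predictors must be kept

Claude

*Autonomous unpublished manuscript*

## Abstract

A minimal class of models consists of the regression models of size $\kappa$ whose mean squared error is nearly the smallest. Nevo and Ritov search for it within a reservoir of predictors chosen by the Lasso and the Elastic Net. We determine how small a reservoir can be. Suppose that the squared correlations of each variable with the predictors sum to at most $M\ge3$, and that the models to be preserved have condition number at most $K$. Let $\eta_d$ be the Chebyshev bound on the relative squared error of $d$ conjugate gradient steps. Keeping order $(\kappa M)^d$ predictors preserves every such model up to any fixed loss above $\eta_d$. An example shows that any fixed loss below $\eta_d$ requires order $(\kappa M)^{d+1}$ predictors. Unless P = NP, a polynomial-time rule needs order $\kappa^{d+1}$ predictors, for a suitable constant $M$, even to keep one model whose excess error is a small constant times $\eta_d$. In a second example, with $K$ large, the Lasso and Elastic Net reservoir contains no member of the class for any tuning.

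## 1 Introduction

When there are many predictors, several small regression models often fit about equally well. Nevo and Ritov (2015) proposed to report all of them, and called this collection a minimal class of models. The predictors that recur in the class, and those that replace one another, can then be studied directly.

Their method has two stages. First, the Lasso and the Elastic Net select a reservoir of $h$ predictors. Then simulated annealing moves among the models of size $\kappa$ inside the reservoir. Their Theorem 1 bounds from below the probability of visiting a good model. It assumes that this model lies in the reservoir, and the bound decreases like $h^{-\kappa}$. Their Theorem 2 supports the assumption with a condition for the Elastic Net to select the predictors of a competing model. The method thus needs a reservoir that is small and yet holds the class. We ask how well any rule can meet both demands.

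The answer is exact up to constants for models with condition number at most $K$, in data where each variable has a bounded sum of squared correlations. Suppose each model may lose $\eta$ in mean squared error when it is restricted to the reservoir. Except at a sequence of critical values of $\eta$, the worst-case size needed is of order $\kappa^d$, whatever the number of predictors. The exponent $d$ is the number of conjugate gradient steps that the Chebyshev bound prescribes for relative squared error $\eta$. For large $K$ and small $\eta$ it is about $\frac14\sqrt K\log(4/\eta)$. In particular, once the permitted loss is below $(K-1)^2/(K+1)^2$, no reservoir of size linear in $\kappa$ suffices.

Section 2 sets up the problem and reviews earlier work. Section 3 gives a score that attains the optimal size. Section 4 contains the lower bounds and the Elastic Net example. Section 5 discusses what remains open. All proofs are collected in the appendix.

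## 2 Description of the problem

The data are a matrix $X_{n\times p}$ and a response $Y$. The response and all columns are centered and have mean square one. Put $G=X^TX/n$ and $c=X^TY/n$. For a model $S\subseteq\{1,\dots,p\}$, let $X_S$, $G_S$ and $c_S$ be the corresponding parts of $X$, $G$ and $c$, and let
$$\mathrm{MSE}(S)=\min_\beta \tfrac1n\|Y-X_S\beta\|_2^2,\qquad R^2(S)=1-\mathrm{MSE}(S).$$
The minimal class of size $\kappa$ and tolerance $\eta$ is
$$\mathcal G(\kappa,\eta)=\Big\{S:\ |S|=\kappa,\ \ \mathrm{MSE}(S)\le\min_{|S'|=\kappa}\mathrm{MSE}(S')+\eta\Big\}.$$

A *reservoir* is any set $A$ of predictors. Its *loss* on a model $S$ is
$$L_A(S)=\mathrm{MSE}(S\cap A)-\mathrm{MSE}(S).$$
A small loss is a weaker demand than the inclusion $S\subseteq A$ assumed by Nevo and Ritov, but it serves the same purpose. If $S\in\mathcal G(\kappa,\eta')$ and $L_A(S)\le\eta$, then every model of size $\kappa$ that contains $S\cap A$ belongs to $\mathcal G(\kappa,\eta'+\eta)$.

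Two quantities govern the results. First, a model is *$K$-regular* if $\lambda_{\max}(G_S)\le K\lambda_{\min}(G_S)$. This restricts only the model itself. The full matrix $G$ may be singular, and many models may fit exactly. Second, let
$$\Lambda=\max\Big\{\max_i\sum_jG_{ij}^2,\ \sum_jc_j^2\Big\}.$$
In genetics the sums $\sum_jG_{ij}^2$ are known as LD scores (Bulik-Sullivan et al., 2015). We always have $1\le\Lambda\le\lambda_{\max}(G)$.

For $K>1$ and $d=0,1,2,\dots$ define
$$\omega=\log\frac{\sqrt K+1}{\sqrt K-1},\qquad \eta_d=\frac1{\cosh^2(d\omega)}=T_d\Big(\frac{K+1}{K-1}\Big)^{-2},$$
where $T_d$ is the Chebyshev polynomial of degree $d$. The sequence $\eta_d$ decreases from one to zero.

### 2.1 Relation to other work

Most screening theory aims to retain a single true model. Examples are marginal screening (Fan and Lv, 2008), forward regression (Wang, 2009), and graphlet screening (Jin, Zhang and Zhang, 2014), which also exploits correlations among predictors. Atamtürk and Gómez (2020) give safe screening rules for best subset regression, with a reduction that depends on the instance. Sets of near-optimal models are now often called Rashomon sets. Liu and Lodi (2026) collect them by branch and bound, and Abo Khamis et al. (2014) bound the number of sparse approximations with limited overlap.

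The closest worst-case results concern the error of a selected set. Das and Kempe (2011) show that the $\kappa$ largest marginal correlations achieve a fraction $1/K$ of the best $R^2$, where $K$ is a sparse condition number. Axiotis and Sviridenko (2021) nearly match the best error of size $\kappa$ using $O(K\kappa)$ predictors. Lin, Mirrokni and Woodruff (2026) show, under a small-set expansion hypothesis, that the exponent of $K$ there cannot be lowered. Such a set fits well when all of it is used, but it need not contain a good model of size $\kappa$. Our problem requires a power of $\kappa$ that grows with $K$. We know of no earlier result that identifies this power or gives a lower bound superlinear in $\kappa$ at fixed $K$.

Several of the tools are borrowed. Demko, Moss and Smith (1984) used Chebyshev approximation to localize a matrix inverse. Tridiagonal quadratics are the classical hard cases for gradient methods (Nesterov, 2004). Packing many hard instances into one comes from kernelization lower bounds (Dell and van Melkebeek, 2014), and we prune a list of formulas in the manner of Fortune (1979).

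## 3 A screening algorithm

A predictor can be useful while uncorrelated with $Y$, because it removes a nuisance component from another predictor. The following score accounts for this by propagating squared correlations.

Fix an integer $d\ge1$ and $\tau\in[0,1]$. Obtain $\bar G$ from $G$ by zeroing the entries smaller than $\tau/\kappa$ in absolute value. Obtain $\bar c$ from $c$ by zeroing those smaller than $\tau/\sqrt\kappa$. Let $\Lambda_\tau$ be $\Lambda$ computed from $\bar G$ and $\bar c$, so that $\Lambda_\tau\le\Lambda_0=\Lambda$. With $\circ$ the entrywise product, the score vector is
$$\gamma=(\bar G\circ\bar G)^{d-1}(\bar c\circ\bar c).$$
Given the correlations, it takes $O(dp^2)$ operations. For $\tau=0$, one ranking serves all model sizes.

**Theorem 1.** *Let $K>1$, and let $A$ consist of the $h$ predictors with the highest scores, or of all predictors if $p\le h$. Then every $K$-regular model $S$ with $|S|\le\kappa$ satisfies*
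$$\sqrt{L_A(S)}\le\sqrt{\eta_d\,R^2(S)}+d(K+1)^{2d}\left(\tau+\sqrt{\frac{(\kappa\Lambda_\tau)^d}{h}}\right).$$

See Appendix A.1 for the proof. For any $\eta>\eta_d$, a small $\tau$ and $h=C(\kappa\Lambda_\tau)^d$ give loss at most $\eta$ on all these models at once. Both $\tau$ and $C$ depend only on $K$, $d$ and $\eta$. No distributional assumption is involved.

The threshold $\tau$ matters when $p\gg n$, since sampling noise alone then makes $\Lambda$ large. If all sample correlations are within $\tau/(2\kappa)$ of their population values, each surviving entry is at most twice its population value in magnitude. Then $\Lambda_\tau$ is at most four times the population version of $\Lambda$.

## 4 Lower bounds

### 4.1 Keeping the whole class

The main result is that neither the exponent $d$ nor the threshold $\eta_d$ can be improved. This holds even with unlimited computation, and even if only the exactly optimal models have to be preserved.

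**Theorem 2.** *Let $K>1$, and let $d\ge0$, $r\ge1$ and $\kappa\ge d+1$ be integers. Put $m=\lfloor\kappa/(d+1)\rfloor$. There are data with $\Lambda\le2r+1$ in which every member of $\mathcal G(\kappa,0)$ is $K$-regular and has zero MSE, and every reservoir $A$ satisfies*
$$\frac1{|\mathcal G(\kappa,0)|}\sum_{S\in\mathcal G(\kappa,0)}L_A(S)\ \ge\ \eta_d\Big(1-\frac{|A|}{(rm)^{d+1}}\Big).$$

The example, built in Appendix A.2, arranges groups of about $m$ predictors in a tree. Only the top groups are correlated with $Y$. Each lower group cancels a nuisance component of its parent. The correlation between two group sums is spread over about $m^2$ pairs, so it adds at most $1/m$ to any LD score. A group can therefore have $rm$ children, and every path down the tree fits exactly.

**Corollary 1.** *Fix $K>1$, $d\ge1$ and $\eta_d<\eta<\eta_{d-1}$. Let $h^*(\kappa,M)$ be the least $h$ such that all data with $\Lambda\le M$ have a reservoir of size at most $h$ with loss at most $\eta$ on every $K$-regular member of $\mathcal G(\kappa,0)$. There are $C_1,C_2>0$, depending only on $K$ and $\eta$, such that for all $\kappa\ge d$ and $M\ge3$,*
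$$C_1(\kappa M)^d\le h^*(\kappa,M)\le C_2(\kappa M)^d .$$

Table 1 lists some thresholds. For instance, with $K=9$, a loss of $0.1$ requires order $\kappa^3$ predictors in the worst case.

| | $d=1$ | $d=2$ | $d=3$ | $d=4$ |
|---|---|---|---|---|
| $K=4$ | 0.360 | 0.048 | 0.005 | 0.001 |
| $K=9$ | 0.640 | 0.221 | 0.061 | 0.016 |
| $K=25$ | 0.852 | 0.551 | 0.297 | 0.145 |

*Table 1: The loss $\eta_d$ below which the required size jumps from order $\kappa^d$ to order $\kappa^{d+1}$.*

Theorem 2 also shows why some loss must be allowed. Take $r=1$ and $\kappa=2(d+1)$. A reservoir containing every best model then has at least $2^{\kappa/2}$ predictors, however close $K$ is to one.

### 4.2 Keeping a single model

One might ask only that the reservoir contain some member of the class. A set of size $\kappa$ then exists, but it may be hard to find. Here the input data are rational, and all definitions refer to their standardized version.

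**Theorem 3.** *There are absolute constants $M^*$ and $a^*>0$ such that the following holds unless P = NP. For every $K>1$ and $d\ge1$ there is $b>0$ for which no deterministic polynomial-time algorithm performs this task for all large $\kappa$:*

- *The input is $\kappa$ and data with $\Lambda\le M^*$ in which some $K$-regular model of size $\kappa$ has zero MSE.*
- *The output is a reservoir of size at most $b\kappa^{d+1}$ that contains a member of $\mathcal G(\kappa,a^*\eta_d)$.*

Appendix A.3 gives the proof. Since $\eta_{d+j}\le\eta_d\eta_j$, Theorem 1 achieves this tolerance with $O(\kappa^{d+j})$ predictors as soon as $\eta_j<a^*$. The value of $j$ does not depend on $d$. So for fixed $K$, and assuming P ≠ NP, the best exponent attainable in polynomial time on these inputs at tolerance $\eta\to0$ is
$$(1+o(1))\,\frac{\log(1/\eta)}{2\omega}.$$
To first order, keeping one good model takes the same exponent as keeping them all.

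### 4.3 Well-conditioned designs and the Elastic Net

In Theorem 2 the good models are regular but the whole design need not be. The next example bounds the condition number of the entire matrix $G$, so it satisfies the corresponding sparse eigenvalue condition at every order.

**Theorem 4.** *Let $K>1$ and $d\ge1$. Let $q\ge2$ be a power of two, and let $m\ge q$ be a power of $q$. Put $\kappa=(d+1)m$ and $\nu=(q-1)\tanh\omega$. There are data in which $G$ has condition number $K$, $\Lambda\le2$, and the following hold.*

*(a) For every reservoir $A$ there is a model $S$ of size $\kappa$ with*
$$R^2(S)=\frac1{1+\nu\tanh(d\omega)},\qquad R^2(S\cap A)\le\frac1{1+\nu\coth(d\omega)}+\frac{|A|}{m^{d+1}}.$$

*(b) For all tuning parameters, the Lasso and the Elastic Net select only predictors from a fixed set $B_0$. Every model of size at most $\kappa$ within $B_0$ has $R^2\le(d+1)/q$.*

The proof is in Appendix A.4. If $|A|=o(m^{d+1})$, and we let $m\to\infty$ and then $q\to\infty$, the resulting bound on $R^2(S\cap A)/R^2(S)$ tends to $1-\eta_d$. The factor $\eta_d$ in Theorem 1 is therefore optimal for these designs too. A different choice of $q$ gives a statement about the minimal class.

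**Corollary 2.** *Let $0<\eta<1/3$, and let $K$ be large enough that $d=\lfloor\eta/(3\omega)\rfloor\ge1$. For infinitely many $\kappa$ there are data, with $G$ of condition number $K$, such that:*

*(a) Every reservoir of size at most $\frac{2\eta}3\big(\frac{\kappa}{d+1}\big)^{d+1}$ reduces the $R^2$ of some member of $\mathcal G(\kappa,\eta)$ from at least $1-\eta$ to at most $\eta$.*

*(b) The union of all Lasso and Elastic Net supports contains no member of $\mathcal G(\kappa,\eta)$.*

Here $d\sim\eta\sqrt K/6$ as $K\to\infty$, which matches the order $\sqrt K$ supplied by Theorem 1 for fixed $\eta$. The scores of Nevo and Ritov vanish outside the Lasso and Elastic Net supports, so part (b) applies to their reservoir. In this example the Elastic Net can recover the true model $B_0$, which has more than $\kappa$ predictors. What it misses are the smaller models that predict almost as well. A version of their Theorem 2 therefore cannot rest on similarity of predictions alone.

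## 5 Discussion

For $K$-regular models and bounded $\Lambda$, the worst-case size of a reservoir is an integer power of $\kappa$, and the power changes at the conjugate gradient thresholds. A score based on squared correlations attains it. The Lasso and the Elastic Net have no comparable guarantee, because a predictor that is useless given the true model can be essential in a smaller one.

These are worst-case results. The examples are noiseless, and the constants in Theorem 1 are far too large to suggest a practical value of $h$. We have not determined the size at the critical losses $\eta=\eta_d$. Theorem 3 gives up a constant factor in the tolerance, and it assumes regularity only for the promised model. Whether it holds when the whole design has condition number $K$ remains open.

# Appendix

## A Proofs

### A.1 Proof of Theorem 1

Let $a=\lambda_{\min}(G_S)$. Since $G_S$ has unit diagonal, $1/K\le a\le1$, and its spectrum lies in $[a,Ka]\subseteq[1/K,K]$. Write $\|z\|_S^2=z^TG_Sz$ and $\beta=G_S^{-1}c_S$, so that $\|\beta\|_S^2=R^2(S)$. By Pythagoras, $L_A(S)$ is the minimum of $\|\beta-z\|_S^2$ over vectors $z$ supported on $S\cap A$.

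Consider
$$Q(x)=T_d\Big(\frac{(K+1)a-2x}{(K-1)a}\Big)\Big/T_d\Big(\frac{K+1}{K-1}\Big).$$
We have $Q(0)=1$, and $|Q|\le\sqrt{\eta_d}$ on $[a,Ka]$. Also $Q(x)=\prod_{i=1}^d(1-x/x_i)$ with all $x_i\ge1/K$. Hence $(1-Q(x))/x=\sum_{l<d}a_lx^l$ with $\sum_l|a_l|\le(K+1)^d$.

Put $v_l=G_S^lc_S$ and $\tilde\beta=\sum_{l<d}a_lv_l$. Then $\beta-\tilde\beta=Q(G_S)\beta$. Taking $z$ to be $\tilde\beta$ restricted to $S\cap A$ gives
$$\sqrt{L_A(S)}\le\sqrt{\eta_dR^2(S)}+\sqrt K\,(K+1)^d\max_{l<d}\|(v_l)_{S\setminus A}\|_2. \tag{1}$$

Let $\bar v_l=\bar G_S^l\bar c_S$. We have $\|G_S-\bar G_S\|\le\tau$, $\|c_S-\bar c_S\|_2\le\tau$ and $\|v_l\|_2\le K^{l+1/2}$. Thus
$$\|v_{l+1}-\bar v_{l+1}\|_2\le(K+1)\|v_l-\bar v_l\|_2+\tau K^{l+1/2},$$
and by induction
$$\|v_l-\bar v_l\|_2\le(l+1)(K+1)^l\tau. \tag{2}$$

By the Cauchy–Schwarz inequality, $\bar v_{l+1}(j)^2\le\kappa\sum_{i\in S}\bar G_{ji}^2\,\bar v_l(i)^2$. For $j\in S$ and $l<d$ this yields
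$$\bar v_l(j)^2\le\kappa^l\big[(\bar G\circ\bar G)^l(\bar c\circ\bar c)\big]_j\le\kappa^{d-1}\gamma_j.$$
The last step holds because $\bar G\circ\bar G$ is nonnegative with unit diagonal. Its column sums are at most $\Lambda_\tau$, so $\sum_j\gamma_j\le\Lambda_\tau^d$. Therefore $\gamma_j\le\Lambda_\tau^d/h$ for $j\notin A$, and
$$\|(\bar v_l)_{S\setminus A}\|_2^2\le(\kappa\Lambda_\tau)^d/h. \tag{3}$$
Substituting (2) and (3) into (1) proves the theorem. $\square$

### A.2 Proof of Theorem 2 and Corollary 1

From now on we specify data as unit vectors in some $\mathbb R^N$. Stacking each vector on its negative and multiplying by $\sqrt N$ gives centered, standardized data with the same correlations.

The first lemma is a calculation used in both examples. Put $\rho=(K-1)/(K+1)=1/\cosh\omega$.

**Lemma 1.** *Let $d\ge1$, $\pi_0\in[0,1)$, $\pi_1=\dots=\pi_{d-1}=1/2$ and $\pi_d=f\in[0,1]$. Let $J(\pi_0,f)$ be the symmetric tridiagonal matrix, indexed by $0,\dots,d$, with unit diagonal and entries*
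$$J_{l,l+1}=-\rho\sqrt{(1-\pi_l)\pi_{l+1}}.$$
*Its spectrum lies in $[1-\rho,1+\rho]$. The entry $(J^{-1})_{00}$ is convex in $f$ and equals $1/(\pi_0+(1-\pi_0)D(f))$, where*
$$D(1)=\tanh\omega\,\tanh(d\omega),\qquad D(0)=\tanh\omega\,\coth(d\omega).$$

*Proof.* For the spectrum, sum over $l$ the inequalities
$$2\sqrt{(1-\pi_l)\pi_{l+1}}\,|z_lz_{l+1}|\le(1-\pi_l)z_l^2+\pi_{l+1}z_{l+1}^2 .$$

Eliminating the coordinates from last to first gives the positive pivots
$$s_d=1,\qquad s_l=1-\rho^2(1-\pi_l)\pi_{l+1}/s_{l+1}, \tag{4}$$
and $(J^{-1})_{00}=1/s_0$. Set $\phi_l=\rho\pi_l/s_l$. Then
$$\phi_d=\rho f,\qquad\phi_l=\frac1{2\cosh\omega-\phi_{l+1}}\quad(1\le l<d),\qquad s_0=\pi_0+(1-\pi_0)(1-\rho\phi_1).$$
So $D(f)=1-\rho\phi_1$. By induction, $\phi_1=\cosh((d-1)\omega)/\cosh(d\omega)$ when $f=1$, and $\phi_1=\sinh((d-1)\omega)/\sinh(d\omega)$ when $f=0$. The addition formulas give the two values of $D$.

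The map $x\mapsto1/(2\cosh\omega-x)$ is increasing and convex, and sends $[0,1]$ into itself. Also $1/s_0$ is increasing and convex in $\phi_1\in[0,1]$. This proves convexity in $f$. $\square$

**The tree design.** Take positive numbers $\alpha_l,\alpha_l'$ with $\alpha_l^2+\alpha_l'^2=1$ for $l<d$, and set $\alpha_d=1$, $\alpha_d'=0$. Let $H$ be the Gram matrix of the vectors
$$\hat x_l=\alpha_le_l-\alpha_l'e_{l+1},\qquad l=0,\dots,d,$$
where the $e_l$ are orthonormal. Define $Z_0=1$, $Z_{l+1}=Z_l\alpha_l/\alpha_l'$ for $l<d$, and $W=\sum_{l=0}^dZ_l^2$.

Take positive integers $r\le F$ and $m_0,\dots,m_d$. Consider a tree whose root has $r$ children, at level $0$, and in which every vertex at a level $l<d$ has $F$ children. The leaves are at level $d$. Write $g^-$ for the parent of $g$.

Each vertex $g$ at level $l$ has its own ground set $\Omega_g$ of $3m_l$ points, and a family of triples in $\Omega_g$. For $l<d$ the family is a partition of $\Omega_g$. At a leaf it may be any family in which each point lies in at most $\Delta$ triples, where $\Delta\ge1$.

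The space has one coordinate $e_g$ for each vertex, including the root, and one coordinate for each point of each ground set. The response is $Y=e_{\rm root}$. For each triple $t$ of a vertex $g$ at level $l$ there is a predictor
$$x_{g,t}=\frac{\hat x_g}{\sqrt{m_l}}+\frac1{\sqrt3}\Big(\mathbf 1_t-\frac1{m_l}\mathbf 1_{\Omega_g}\Big),\qquad\text{where }\ \hat x_g=\alpha_le_{g^-}-\alpha_l'e_g. \tag{5}$$
A *path model* is obtained by following a path from the root to a leaf and taking, at each non-root vertex, triples that partition its ground set. Its size is $\sum_lm_l$.

**Lemma 2.** *The tree design has the following properties.*

*(i) The predictors are unit vectors, and $\Lambda\le\Delta\max\{1+2F/\min_lm_l,\ r\}$.*

*(ii) Every path model has zero MSE and the same condition number as $H$.*

*(iii) For a model $S$, let $f_g$ be the fraction of $\Omega_g$ covered by the triples of $S$. If $f_g<1$ at every leaf, then*
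$$\frac1{\mathrm{MSE}(S)}\le1+\sum_{l<d}\ \sum_{g\text{ at level }l}f_gZ_{l+1}^2+Z_d^2\sum_{\text{leaves }g}\frac{f_g}{1-f_g}. \tag{6}$$

*Proof.* (i) From (5), $\langle x_{g,t},x_{g,t'}\rangle=|t\cap t'|/3$. The predictors are therefore unit vectors, and a predictor's own vertex contributes at most $\Delta$ to its sum of squared correlations.

For distinct vertices $g,g'$ at levels $l,l'$, the inner product is $\langle\hat x_g,\hat x_{g'}\rangle/\sqrt{m_lm_{l'}}$. It vanishes unless $g'$ is the parent, a sibling or a child of $g$. There are at most $2F$ such vertices. Each has at most $\Delta m_{l'}$ triples and so contributes at most $\Delta/m_l$. Finally, only level $0$ is correlated with $Y$, and $\sum_jc_j^2\le\Delta r$.

(ii) The predictors of a partition at $g$ are orthonormal, and their sum is $\sqrt{m_l}\,\hat x_g$. The vectors $\hat x_g$ along a path span $e_{\rm root}$, so the MSE is zero. The Gram matrix of the model is $I+V(H-I)V^T$, where the columns of $V$ are the normalized indicators of the levels. Its eigenvalues are those of $H$ and possibly $1$. Since $H$ has unit diagonal, $1$ lies between its extreme eigenvalues.

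(iii) We construct a vector $\zeta$ that is orthogonal to the predictors of $S$ and has $\langle\zeta,Y\rangle=1$. This gives $\mathrm{MSE}(S)\ge1/\|\zeta\|_2^2$.

On the vertex coordinates put $\zeta_{\rm root}=1$, then $\zeta_g=f_g\zeta_{g^-}\alpha_l/\alpha_l'$ at each level $l<d$, and $\zeta_g=0$ at the leaves. By induction, $0\le\zeta_{g^-}\le Z_l$ for $g$ at level $l$. Let $\psi_g=\langle\zeta,\hat x_g\rangle$. It equals $(1-f_g)\alpha_l\zeta_{g^-}$ for $l<d$, and $\zeta_{g^-}$ at a leaf.

Let $C_g$ be the covered part of $\Omega_g$. If $f_g=1$, then $\psi_g=0$, and we let $\zeta$ vanish on $\Omega_g$. Otherwise let $\zeta$ on $\Omega_g$ be
$$-\frac{\psi_g}{\sqrt{3m_l}\,(1-f_g)}\big(\mathbf 1_{C_g}-f_g\mathbf 1_{\Omega_g}\big).$$
This vector sums to zero and equals $-\psi_g/\sqrt{3m_l}$ on $C_g$. By (5), $\zeta$ is orthogonal to every predictor of $S$.

The squared norm of $\zeta$ on $\Omega_g$ is $\psi_g^2f_g/(1-f_g)$. At the leaves this gives the last term of (6). At a level $l<d$, the coordinate $e_g$ and the set $\Omega_g$ together contribute
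$$\Big(\frac{\alpha_l\zeta_{g^-}}{\alpha_l'}\Big)^2\big(f_g^2+\alpha_l'^2f_g(1-f_g)\big)\le f_gZ_{l+1}^2 .$$
The root contributes $1$. $\square$

**The choice of $\alpha$.** For $d\ge1$, let $s_l$ be the pivots (4) of $J(0,1)$, and put $\alpha_l=\sqrt{s_l}$ and $\alpha_l'=\sqrt{1-s_l}$. By (4), $H=J(0,1)$. Its condition number is at most $(1+\rho)/(1-\rho)=K$.

The matrix $J(0,0)$ is the direct sum of the Gram matrix of $\hat x_0,\dots,\hat x_{d-1}$ and a $1\times1$ block. Hence the projection of $e_0$ on the span of these vectors has squared norm
$$\alpha_0^2\,\big(J(0,0)^{-1}\big)_{00}=\frac{D(1)}{D(0)}=\tanh^2(d\omega)=1-\eta_d.$$
Within the span of $e_0,\dots,e_d$, their orthogonal complement is spanned by $\sum_lZ_le_l$. The squared distance of $e_0$ from their span is therefore also $1/W$. So
$$W=1/\eta_d. \tag{7}$$
For $d=0$ we have $H=(1)$, and (7) is immediate.

**Proof of Theorem 2.** Use this $\alpha$, with $F=rm$, $m_1=\dots=m_d=m$ and $m_0=\kappa-dm\ge m$. Let every leaf carry a partition, so that $\Delta=1$. By Lemma 2, $\Lambda\le2r+1$, and the path models are $K$-regular exact fits of size $\kappa$.

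They are the only exact fits of this size. Indeed, suppose $Y=X\beta$. The coordinates in $\Omega_g$ force $\beta$ to be constant on the triples of each vertex $g$. The root coordinate forces this constant to be nonzero at some vertex of level $0$. If it is nonzero at a non-leaf $g$, the coordinate $e_g$ forces it to be nonzero at some child of $g$. So the support of $\beta$ contains a path model.

Let $S$ be a path model, and let $f$ be the fraction of its leaf's predictors that lie in $A$. If $f<1$, then (6) and (7) give
$$\frac1{\mathrm{MSE}(S\cap A)}\le W+Z_d^2\,\frac f{1-f}\le\frac1{\eta_d(1-f)}.$$
Thus $L_A(S)\ge\eta_d(1-f)$, which also holds for $f=1$. There is one path model per leaf, and the leaves hold $rF^dm=(rm)^{d+1}$ predictors in total. The average of $f$ is therefore at most $|A|/(rm)^{d+1}$. $\square$

**Proof of Corollary 1.** The upper bound follows from Theorem 1 with $\tau=0$. For the lower bound, apply Theorem 2 with $d-1$ in place of $d$ and $r=\lfloor(M-1)/2\rfloor\ge M/5$. Since $m\ge\kappa/(2d)$, it gives
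$$h^*(\kappa,M)\ge\Big(1-\frac{\eta}{\eta_{d-1}}\Big)\Big(\frac{\kappa M}{10d}\Big)^d.\qquad\square$$

### A.3 Proof of Theorem 3

We use the hardness of bounded three-dimensional matching (Petrank, 1994) in the following form. There are constants $\Delta$ and $\xi_0\in(0,1)$, and a polynomial-time map from Boolean formulas to families of triples on $3m$ points, with each point in at most $\Delta$ triples, such that:

- for a satisfiable formula, the family contains a partition of the points;
- for an unsatisfiable formula, it contains at most $(1-\xi_0)m$ disjoint triples.

We can raise $m$ to any larger value by taking as many disjoint copies as fit and adding isolated triples. The gap then remains at least $\xi=\xi_0/2$.

Suppose that $k$ triples cover $u$ points. Deleting a triple that meets another reduces $3k-u$ by at least one, so at least $u-2k$ of the triples are pairwise disjoint. In the unsatisfiable case this gives $u\le2k+(1-\xi)m$. Hence, in that case,
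$$k\le(1+\xi/4)m\quad\Longrightarrow\quad\frac u{3m}\le1-\frac\xi6. \tag{8}$$

**The design.** Choose $\alpha$ as in Appendix A.2 for a number slightly smaller than $K$. Then move each pair $(\alpha_l,\alpha_l')$, $l<d$, to a nearby rational point of the unit circle. By continuity we can arrange that $H$ has condition number at most $K$ and that $W\le2/\eta_d$.

Let $m_d=m$ be three times a square. For $l<d$, let $m_l$ be the least number of the same form that is at least $\xi mZ_{l+1}^2/(8W)$. Take $r=1$, $F=\min_lm_l$ and $\kappa=\sum_lm_l$. For large $m$ we have $\kappa\le(1+\xi/4)m$ and $F\ge b_1m$, where $b_1>0$ depends only on $K$ and $d$. Put $b=b_1^d/2^{d+2}$, so that
$$b\kappa^{d+1}\le mF^d/2. \tag{9}$$

Given $F^d$ formulas, place their families of triples at the $F^d$ leaves. After multiplication by $\sqrt{m_l}$, the vectors (5) are rational, and the data can be written down in polynomial time. By Lemma 2, $\Lambda\le M^*:=3\Delta$. If some formula is satisfiable, there is a path model, so the input is of the kind required in the theorem.

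Consider a model $S$ of size $\kappa$ with $f_g\le1-\xi/6$ at every leaf. Each predictor at level $l$ adds at most $1/m_l$ to its $f_g$. In (6), a non-leaf predictor therefore accounts for at most $8W/(\xi m)$, and a leaf predictor for at most $6W/(\xi m)$. As $\kappa\le2m$,
$$\frac1{\mathrm{MSE}(S)}\le1+\frac{16W}\xi\le\frac{34}{\xi\eta_d}. \tag{10}$$
Set $a^*=\xi/35$.

**Discarding one formula.** Suppose the algorithm exists, and run it on these data. If it exceeds its time bound or fails to return a set of the promised size, no formula is satisfiable, and we discard any one. Otherwise, by (9), some leaf has at most $m/2$ predictors in the output $A$. We discard the formula at that leaf.

This never discards the only satisfiable formula. If it did, $A$ would contain a model $S$ of size $\kappa$ with $\mathrm{MSE}(S)\le a^*\eta_d$. But $S$ has $f_g\le1/2$ at the discarded leaf, and $f_g\le1-\xi/6$ at all other leaves by (8). This contradicts (10).

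**Deciding satisfiability.** Given a formula, fix a large $m$, polynomial in its length, that accommodates the formula and all its restrictions. Begin with a list containing only this formula. For each variable in turn, replace every formula on the list by its two restrictions. Then, while the list has at least $F^d$ entries, apply the discarding step to $F^d$ of them.

The list stays polynomial in size. It contains a satisfiable formula exactly when the original formula is satisfiable. At the end its entries have no variables and can be evaluated. Hence P = NP. $\square$

### A.4 Proof of Theorem 4 and Corollary 2

**The design.** The predictors are divided into blocks at levels $0,\dots,d$.

- The single block $B_0$ at level $0$ has $qm$ elements, identified with a vector space over $\mathbb F_q$.
- Blocks at levels $1,\dots,d-1$ have $2m$ elements, identified with a vector space over $\mathbb F_2$.
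- Blocks at level $d$, the leaves, have $m$ elements.

In each non-leaf block choose $m$ distinct hyperplanes through the origin. Each chosen hyperplane $U$ has $m$ elements and is given its own block $B(U)$ at the next level. There are $m^d$ leaves.

Let $\pi_0=1/q$ and $\pi_l=1/2$ for $1\le l<d$. For every block $B$, and every chosen hyperplane $U$ of a block $B$ at level $l$, define vectors in $\mathbb R^p$ by
$$o_B=\frac{\mathbf 1_B}{\sqrt{|B|}},\qquad w_U=\frac{\mathbf 1_U-\pi_l\mathbf 1_B}{\sqrt{m(1-\pi_l)}}.$$
Two distinct hyperplanes of a block meet in $\pi_lm$ points, so all these vectors are orthonormal. Put
$$G=I-\rho\sum_U\big(w_Uo_{B(U)}^T+o_{B(U)}w_U^T\big).$$
The diagonal is one, because $w_U$ and $o_{B(U)}$ have disjoint supports. The summands act on mutually orthogonal planes, so the eigenvalues are $1-\rho$, $1$ and $1+\rho$. The condition number is $K$, and $\Lambda\le1+\rho<2$.

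Take predictors with Gram matrix $G$, and let $Y=Xo_{B_0}$. Since $Go_{B_0}=o_{B_0}$, the response is a unit vector and $c=o_{B_0}$.

**Part (a).** Some leaf has a fraction $f\le|A|/m^{d+1}$ of its predictors in $A$. Let $U_0,\dots,U_{d-1}$ be the hyperplanes leading to it. Let $S$ be their union together with the leaf, so that $|S|=\kappa$.

For a subset $U_d$ of the leaf with relative size $\pi_d$, put $S'=U_0\cup\dots\cup U_d$. Let $u_l$ be the normalized indicator of $U_l$, with $u_d=0$ if $U_d$ is empty. The only blocks of the form $B(U)$ that meet $S'$ are among $B(U_0),\dots,B(U_{d-1})$. Restricted to $S'$, the vector $w_{U_l}$ is $\sqrt{1-\pi_l}\,u_l$, and $o_{B(U_l)}$ is $\sqrt{\pi_{l+1}}\,u_{l+1}$. Hence
$$G_{S'}=I-\rho\sum_{l<d}\sqrt{(1-\pi_l)\pi_{l+1}}\,\big(u_lu_{l+1}^T+u_{l+1}u_l^T\big),\qquad c_{S'}=\sqrt{\pi_0}\,u_0 .$$
It follows that $R^2(S')=\Phi(\pi_d)$, where $\Phi(x)=\pi_0\big(J(\pi_0,x)^{-1}\big)_{00}$. By Lemma 1, $\Phi$ is convex, and
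$$\Phi(1)=\frac1{1+\nu\tanh(d\omega)},\qquad\Phi(0)=\frac1{1+\nu\coth(d\omega)}.$$
So $R^2(S)=\Phi(1)$. Taking $U_d$ to be the part of the leaf in $A$ gives
$$R^2(S\cap A)\le\Phi(f)\le(1-f)\Phi(0)+f\Phi(1)\le\Phi(0)+f.$$

**Part (b).** For $\lambda_1,\lambda_2\ge0$, the objective
$$\tfrac1n\|Y-X\beta\|_2^2+\lambda_1\|\beta\|_1+\lambda_2\|\beta\|_2^2$$
is strictly convex. At $\beta=t\,o_{B_0}$, the gradient of its smooth part is $2((1+\lambda_2)t-1)\,o_{B_0}$, which vanishes outside $B_0$. The optimality conditions hold for
$$t=\frac{(1-\lambda_1\sqrt{qm}/2)_+}{1+\lambda_2}.$$
The unique minimizer is therefore supported in $B_0$. The predictors of $B_0$ are orthonormal and have $c_j^2=1/(qm)$. A model of at most $\kappa$ of them has $R^2\le\kappa/(qm)=(d+1)/q$. $\square$

**Proof of Corollary 2.** Let $q$ be the least power of two with $\nu\ge1$. The choice $q=2$ gives $\nu<1$, and doubling $q$ at most triples $\nu$, so $\nu<3$. Let $m$ run through the powers of $q$.

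Since $d\omega\le\eta/3$, the model in Theorem 4(a) has $R^2(S)\ge1-\nu d\omega\ge1-\eta$, so it belongs to $\mathcal G(\kappa,\eta)$. It also satisfies $R^2(S\cap A)\le d\omega+|A|/m^{d+1}\le\eta$. This proves (a).

Every member of $\mathcal G(\kappa,\eta)$ has $R^2\ge1-2\eta>\eta$. Every model of size $\kappa$ within $B_0$ has $R^2\le(d+1)/q\le2d\tanh\omega\le\eta$. This proves (b). $\square$
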